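\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Game Theoretic Analysis of the Inevitability of\\ Universal Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concentration of measure makes adversarial examples unavoidable when the attacker may tailor a perturbation to each input. Universal perturbations, where one vector is added to every input, have been explained only under assumptions on the classifier. We determine when they too are unavoidable. For standard Gaussian data in $\R^m$ and arbitrary binary labels, we prove that every classifier is brought to chance accuracy by a single vector of norm $\sqrt m/(\log m)^{1/2-o(1)}$, and that the exponent $1/2$ is optimal. The attack needs no access to the classifier. We then show that concentration is not the cause: for data with i.i.d.\ bounded coordinates, universal perturbations of norm $o(\sqrt m)$ are unavoidable if and only if the characteristic function of a coordinate has no real zero.
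\end{abstract}

\section{Introduction}
An image classifier can often be fooled on most inputs by adding the same small vector to all of them, and that vector tends to fool other classifiers as well \cite{uap}. For perturbations that may depend on the input, vulnerability has an explanation which covers all classifiers. On Gaussian data in $\R^m$, whose norm is about $\sqrt m$, isoperimetry shows that perturbations of norm $O(1)$ change most predictions of any balanced classifier \cite{fawzi}, and similar results hold for other concentrated distributions \cite{gilmer,mahloujifar,shafahi}. These arguments move each point toward its own nearest boundary point, so they say nothing about \emph{universal} perturbations. Existence theorems for the latter assume a special decision boundary \cite{geometric} or a specific network and training method \cite{vardi,frei}. Are small universal perturbations a defect of particular models, or does every classifier have one? How small can they be guaranteed to be? Which property of the data decides this?

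We answer these questions for Gaussian data and for i.i.d.\ bounded features. To our knowledge, the only previous bound valid for all classifiers is the $O(\sqrt m)$ bound obtained by adding isotropic noise as large as the data. Isotropic noise cannot do better, even against a half-space.

Our starting point is the additive game of Pal and Vidal \cite{pal}, whose defender must add the same vector to every input. They observe that such a player does as well with one vector as with any smoothing distribution, and that the best distribution is fitted to the classifier rather than isotropic. We hand this role to the attacker and use the observation in reverse: to show that a good vector exists, we design a good distribution. It is built from the two ingredients of their equilibrium, random smoothing and a single gradient step. Our contributions are the following.
\begin{enumerate}[leftmargin=*]
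\item For Gaussian data, we show that the budget needed to bring every classifier to chance accuracy is $\sqrt{m/\log m}$, up to a factor $\exp(O(\sqrt{\log\log m}))$. One randomized attack, depending only on the labels, achieves this against all classifiers.
\item For a budget $c\sqrt m$, with any constant $c>0$, we show how to sample this attack in polynomial time from labeled data alone.
\item For i.i.d.\ bounded coordinates, we show that the required budget is of order $\sqrt m/\omega_0$, where $\omega_0$ is the first positive zero of their characteristic function. If there is no zero, it is $o(\sqrt m)$.
\end{enumerate}

Section~\ref{sec:setup} defines the game. Section~\ref{sec:gauss} treats Gaussian data, Section~\ref{sec:compute} computes the attack, and Section~\ref{sec:product} treats product distributions. Section~\ref{sec:conclusion} discusses related work. The lemmas are proved in the appendix.

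\section{A Game Theoretic Setup for Universal Perturbations}\label{sec:setup}
Let $X\sim p_X$ be a data point in $\R^m$. A \emph{labeling} is any random variable $Y\in\{-1,+1\}$ jointly distributed with $X$, and we put $\eta(x)=\E[Y\mid X=x]$. The defender chooses a measurable classifier $f\colon\R^m\to[-1,1]$, where $f(x)$ is the mean of the predicted label. This includes randomized classifiers and arbitrary preprocessing. The attacker chooses a vector $v$ with $\|v\|\le\epsilon$, without seeing $X$. The defender's utility is the accuracy
\[
\phi_f(v)=\tfrac12+\tfrac12\,\E[Yf(X+v)],
\]
and the game is zero-sum. A constant classifier secures the \emph{chance accuracy} $\phi_0=(1+|\E Y|)/2$ at every budget, so no attack can guarantee less.

\begin{definition}[\bf Universal radius]
For $0<\delta<1/2$, the universal radius $r_\delta(p_X)$ is the infimum of the budgets $\epsilon$ with the following property: for every labeling and every classifier $f$, some $v$ with $\|v\|\le\epsilon$ satisfies $\phi_f(v)\le\phi_0+\delta$.
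\end{definition}

Taking $Y=f(X)$ recovers the fooling rate of \cite{uap}. At any budget above $r_\delta$, one vector changes at least a $1/2-\delta$ fraction of the predictions of a balanced deterministic classifier.

A randomized attack is a random vector $V$ independent of $(X,Y)$. Let $s$ be its law and let $\mu=(\eta-\E Y)\,p_X$. We write $\|\cdot\|_1$ for the total variation norm of a signed measure, which does not increase under convolution with a probability measure. We have
\[
\E[Yf(X+V)]=\E Y\cdot\E f(X+V)+\int f\,d(\mu*s).
\]
Let $V_\epsilon$ equal $V$ when $\|V\|\le\epsilon$, and $0$ otherwise. Then, for every $f$,
\begin{equation}\label{eq:reduction}
\E\,\phi_f(V_\epsilon)\le\phi_0+\tfrac12\|\mu*s\|_1+\Pr[\|V\|>\epsilon].
\end{equation}
As in \cite{pal}, some single vector does at least as well as this average. It therefore suffices to find a short random vector for which $\mu*s$ is small.

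\myparagraph{Notation} Logarithms are natural, and $C$ denotes an absolute constant. The letters $G,Z,Z_1,Z_2,\dots$ denote independent standard Gaussian vectors. The norm $\|\cdot\|$ of a vector or tensor is the Euclidean norm of its entries, and $\|\cdot\|_\op$ is the spectral norm. We write $\hat p(\omega)=\int e^{i\omega x}\,dp(x)$.

\section{A Characterization of the Universal Radius of Gaussian Data}\label{sec:gauss}
Let $\gamma$ be the standard Gaussian density. Isotropic noise of variance slightly above $1/q$ removes the Hermite components of $\mu$ of degree greater than $q$. Each remaining component is a differential operator applied to $\gamma$. We will remove these with much smaller noise, whose density is almost annihilated by the same operators. Lemma~\ref{lem:step} does this for operators with no product structure, Lemma~\ref{lem:split} reduces the general case to that one, and Lemma~\ref{lem:hide} combines the two. Lemma~\ref{lem:periodic} gives the defender's reply.

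We work in $H=\R^n$, since Section~\ref{sec:product} will need $n\ne m$. A tensor $T\in H^{\otimes k}$ defines the operator $T(\partial)h=\langle T,D^kh\rangle$, which is unchanged if the modes of $T$ are permuted. A \emph{test function} is a smooth bounded function whose derivatives are all bounded.

\begin{definition}[\bf Leakage]
The leakage $\|T\|_V$ of $T$ under a random vector $V$ is the least $c\in[0,\infty]$ such that $|\E\,T(\partial)h(V)|\le c\,(\E h(V)^2)^{1/2}$ for all test functions $h$.
\end{definition}

Leakage satisfies the triangle inequality in $T$. If $V$ has a smooth density $\nu$, then integrating by parts against $|h|\le1$ gives
\begin{equation}\label{eq:l1}
\|T(\partial)\nu\|_1\le\|T\|_V.
\end{equation}

\begin{lemma}[\bf Leakage under added noise]\label{lem:basic}
Let $V,V',Z$ be independent and $\sigma>0$.
\begin{enumerate}[label=(\alph*)]
\item $\|T\|_{V+V'}\le\|T\|_V$.
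\item If $F(v)=\E h(v+\sigma Z)$, then $\|D^lF(v)\|^2\le l!\,\sigma^{-2l}\,\E h(v+\sigma Z)^2$. In particular, $\|T\|_{\sigma Z}\le\sqrt{l!}\,\sigma^{-l}\|T\|$ for $T\in H^{\otimes l}$.
\item If $\|Q\|_V\le\alpha\|Q\|$ for all $Q$ in a subspace $E\subseteq H^{\otimes k}$, then $\|A\|_{V+\sigma Z}\le\alpha\sqrt{l!}\,\sigma^{-l}\|A\|$ for all $A\in E\otimes H^{\otimes l}$.
\end{enumerate}
\end{lemma}

For a tensor $T$ and a set $J$ of its modes, let $T_J$ be the matrix whose rows are indexed by the modes in $J$ and whose columns are indexed by all other modes. We store a family of $N$ tensors of order $k$ as one tensor $U\in\R^N\otimes H^{\otimes k}$, with modes $0,1,\dots,k$. Square brackets denote contraction. Thus $U[u]$ is the linear combination of the family with coefficients $u$.

\begin{definition}[\bf Regular family]
The family $U$ is $\theta$-regular if $\|U_J\|_\op\le\theta$ for all $\emptyset\ne J\subsetneq\{1,\dots,k\}$.
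\end{definition}

In Lemmas~\ref{lem:step} and~\ref{lem:hide} we assume
\begin{equation}\label{eq:params}
q\ge2,\qquad 0<\sigma\le\min(1/q,\sigma_0),
\end{equation}
where $q$ is an integer and $\sigma_0\le1/4$ is a sufficiently small absolute constant. The basic attack adds smoothing noise and then takes one step along the gradient of a random member of the family. A multilinear form is exactly linear in each argument, and this takes the place of the local linearity assumed in \cite{pal}.

\begin{lemma}[\bf One gradient step hides a regular family]\label{lem:step}
Let $1\le k\le q$, $S=\sigma^{-5q}$ and $\theta=\sigma^{15q}$. Let $U\in\R^N\otimes H^{\otimes k}$ be $\theta$-regular with $\|U\|^2\le\theta^2\exp(\sigma^{-3})$, and let
\begin{equation}\label{eq:attack}
V=\sigma(Z_1+\dots+Z_k)+S\,U[G,\,\cdot\,,Z_2,\dots,Z_k].
\end{equation}
Then $\E\|V\|^2=k\sigma^2n+S^2\|U\|^2$, and $\|U[u]\|_V\le\sigma^{4q}$ whenever $\|u\|=\|U[u]\|=1$.
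\end{lemma}

\begin{lemma}[\bf Every tensor splits along regular families]\label{lem:split}
For each $q\ge2$ there is $1\le\Gamma_q\le\exp(C\sqrt{\log q})$ with the following property. Let $0<\zeta\le2^{-q-2}$, $1\le j\le q$, and $T\in H^{\otimes j}$ with $\|T\|\le1$. Then
\[
T=R+\sum_{\emptyset\ne J\subseteq[j]}T^J,\qquad \|R\|\le\zeta,\qquad\|T^J\|\le1,\qquad T^J\in E_J\otimes H^{\otimes([j]\setminus J)},
\]
where each subspace $E_J\subseteq H^{\otimes J}$ has a $2\zeta$-regular orthonormal basis with at most $\zeta^{-2\Gamma_q}$ elements.
\end{lemma}

\begin{lemma}[\bf Small noise hides all low degrees]\label{lem:hide}
Let $T_j\in H^{\otimes j}$ with $\|T_j\|\le1$ for $j=1,\dots,q$. There is a centered random vector $V$ such that
\[
\max_{j\le q}\|T_j\|_V\le\sigma,\qquad \E\|V\|^2\le q^2\sigma^2n+\sigma^{-q\exp(C_1\sqrt{\log q})},
\]
where $C_1$ is an absolute constant. Moreover $V=V'+\sigma Z$, where $V'$ is a polynomial of degree at most $q$ in Gaussian variables independent of $Z$.
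\end{lemma}

\begin{lemma}[\bf Periodic classifiers resist universal attacks]\label{lem:periodic}
For each $\delta$ there are $c_\delta>0$ and $m_\delta$ such that the following holds for $m\ge m_\delta$. If $p$ is a distribution on $\R$ and $|\hat p(\omega)|\le1/m$ for some $\omega>0$, then $r_\delta(p^{\otimes m})\ge c_\delta\sqrt m/\omega$.
\end{lemma}

These lemmas give our main result.

\begin{theorem}[\bf Universal perturbations are inevitable for Gaussian data]\label{th:gauss}
Fix $0<\delta<1/2$. For all sufficiently large $m$,
\[
c_\delta\sqrt{\frac m{2\log m}}\ \le\ r_\delta\big(N(0,I_m)\big)\ \le\ \sqrt{\frac m{\log m}}\;e^{C\sqrt{\log\log m}}.
\]
Moreover, for each labeling there is one randomized attack within the upper budget against which every classifier has expected accuracy at most $\phi_0+\delta$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:periodic} with $\omega=\sqrt{2\log m}$. For the upper bound, set
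\[
q=\big\lfloor e^{-(C_1+1)\sqrt{\log\log m}}\log m\big\rfloor,\qquad \sigma=q^{-2},\qquad\kappa=\frac{4\log q}{q}.
\]
Let $\eta-\E Y=\sum_{j\ge1}\eta_j$ be the Hermite expansion, so that $\sum_j\|\eta_j\|^2_{L^2(\gamma)}\le1$. We can write $\eta_j\gamma=T_j(\partial)\gamma$ with $T_j$ symmetric and $j!\,\|T_j\|^2=\|\eta_j\|^2_{L^2(\gamma)}$. Apply Lemma~\ref{lem:hide} to $T_1,\dots,T_q$, obtaining $V$ with density $\nu$. Let $s$ be the law of $V+\sqrt\kappa Z_0$, where $Z_0$ is an independent standard Gaussian.

For $j\le q$, \eqref{eq:l1} gives $\|(\eta_j\gamma)*\nu\|_1=\|\gamma*T_j(\partial)\nu\|_1\le\sigma$. Conditioning on $X+\sqrt\kappa Z_0$ multiplies the $L^2$ norm of the degree $j$ component by $(1+\kappa)^{-j/2}$, and it keeps different degrees orthogonal. Hence
\begin{equation}\label{eq:tv}
\|\mu*s\|_1\le q\sigma+\E\Big|\E\Big[\sum_{j>q}\eta_j(X)\,\Big|\,X+\sqrt\kappa Z_0\Big]\Big|\le q\sigma+(1+\kappa)^{-q/2},
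\end{equation}
which is at most $2/q$. Since $2q\log q\cdot e^{C_1\sqrt{\log q}}=o(\log m)$, we also have
\[
\E\|V+\sqrt\kappa Z_0\|^2\le m/q^2+m^{o(1)}+\kappa m\le 5m(\log q)/q.
\]
Take $\epsilon^2=m(\log q)^2/q$, which is within the claimed budget. By Markov's inequality, the right side of \eqref{eq:reduction} is at most $\phi_0+1/q+5/\log q$, and $q\to\infty$.
\end{proof}

\myparagraph{Implications} We record three consequences.
\begin{enumerate}[leftmargin=*]
\item \emph{No defense at a constant relative budget:} Whatever the architecture, training method or preprocessing, a vector whose norm is a vanishing fraction of $\|X\|$ removes the classifier's advantage over guessing.
\item \emph{The price of universality:} An attacker who sees the input needs a budget $O(1)$, while one who does not needs $m^{1/2-o(1)}$ in the worst case. Much smaller universal perturbations must therefore come from additional structure in the labels or the model.
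\item \emph{Transferability:} The attack distribution depends only on the labeling. It succeeds on average even against a classifier trained with full knowledge of that distribution.
\end{enumerate}

\section{Approximation Properties: How to sample the attack?}\label{sec:compute}
The attack uses only the low-degree Hermite coefficients of $\eta$, and these can be estimated from data. We count arithmetic operations, Gaussian draws and singular value decompositions.

\begin{corollary}[\bf An attack without access to the classifier]
Fix $0<c\le1$ and $0<\delta<1/2$, and let $X\sim N(0,I_m)$ with $m$ large. Using $m^{O(c^{-2}\log(1/\delta))}$ labeled samples and operations, one can draw a vector $\widehat V$ with $\|\widehat V\|\le c\sqrt m$ such that
\[
\E_{\mathrm{samples}}\ \sup_f\ \E\big[\phi_f(\widehat V)\mid\mathrm{samples}\big]\le\phi_0+\delta.
\]
\end{corollary}
\begin{proof}
Take $\kappa=c^2/4$, $q=\lceil4\kappa^{-1}\log(4/\delta)\rceil$ and $\sigma=1/\log m$. There are at most $(m+1)^q$ orthonormal Hermite polynomials of degrees $1$ to $q$. With $M$ samples, the empirical estimate of each coefficient has variance at most $1/M$. For $M\ge16(m+1)^q/\delta^2$, we thus estimate $\eta_1+\dots+\eta_q$ with expected $L^2$ error at most $\delta/4$. Projecting the estimate onto the unit ball does not increase its error.

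Run the construction of Theorem~\ref{th:gauss} on this estimate, with the present parameters. The estimation error is added to the right side of \eqref{eq:tv}, so $\E\|\mu*s\|_1\le\delta/2+o(1)$. Also $\E\|V\|^2=o(m)$, so $\|V+\sqrt\kappa Z_0\|\le c\sqrt m$ with probability $1-o(1)$. Now apply \eqref{eq:reduction}. The proofs of Lemmas~\ref{lem:split} and~\ref{lem:hide} use at most $2^{q+1}$ singular value decompositions of matrices with at most $m^q$ entries, followed by the contractions in \eqref{eq:attack}.
\end{proof}

\section{Inevitability Properties of Product Distributions}\label{sec:product}
One might expect Theorem~\ref{th:gauss} to extend to every concentrated distribution. The next result shows that it does not. As before, perturbed points are allowed to leave the support of the data.

\begin{theorem}[\bf The first zero of $\hat p$ determines the universal radius]\label{th:product}
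Let $p$ be a compactly supported distribution on $\R$, and let $\omega_0\in(0,\infty]$ be the smallest positive zero of $\hat p$, with $\omega_0=\infty$ if there is none. For every $0<\delta<1/2$,
\[
\frac{c_\delta}{\omega_0}\le\liminf_{m\to\infty}\frac{r_\delta(p^{\otimes m})}{\sqrt m}\le\limsup_{m\to\infty}\frac{r_\delta(p^{\otimes m})}{\sqrt m}\le\frac\pi{\omega_0}.
\]
In particular, $r_\delta(p^{\otimes m})=o(\sqrt m)$ if and only if $\hat p$ has no real zero.
\end{theorem}

For example, let $p$ have density proportional to $e^{ax}$ on $[0,1]$. Then $p^{\otimes m}$ has dimension-free Gaussian concentration for every $a$. Yet small universal perturbations are inevitable exactly when $a\ne0$. Similarly, they are inevitable for biased bits and avoidable for fair bits.

The proof applies the Gaussian construction to the \emph{intensities} of a jump process. Intensities must be nonnegative, so we need a compactly supported version of Lemma~\ref{lem:hide}.

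\begin{lemma}[\bf Hiding inside a small box]\label{lem:box}
Fix $q\ge2$ and let $n\to\infty$. For any $T_j\in(\R^n)^{\otimes j}$ with $\|T_j\|\le1$, $j=1,\dots,q$, there is a smooth probability density $\nu$ supported in a box $\prod_\iota[-\lambda_\iota,\lambda_\iota]$ such that $\sum_\iota(\lambda_\iota+\lambda_\iota^2)=o(n)$ and $\max_j\|T_j(\partial)\nu\|_1=o(1)$. Both bounds are uniform in the tensors.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:product}]
The lower bound follows from Lemma~\ref{lem:periodic}. For the upper bound, fix $0<B<\omega_0$ and $\kappa>0$. All constants below depend only on $p,B,\kappa,\delta$.

\myparagraph{Band-limited smoothing} Let $\beta_0$ be Bohman's density \cite{bohman}, proportional to $\cos^2(By/2)/(\pi^2-B^2y^2)^2$. It is proportional to the squared Fourier transform of $u(\xi)=\cos(\pi\xi/B)\mathbf 1[|\xi|\le B/2]$. Hence $\hat\beta_0$ is supported in $[-B,B]$, and its second moment is $\int|u'|^2/\int|u|^2=\pi^2/B^2$. Let $\beta=\beta_0*N(0,\kappa)$. Then $\beta(y)$ lies between two positive multiples of $(1+|y|)^{-4}$. Let $V_0\sim\beta^{\otimes m}$.

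Consider the conditional expectation operator $K\colon L^2(p)\to L^2(p*\beta)$ for one coordinate of $X$ given the same coordinate of $X+V_0$. Its kernel $\beta(y-x)/(p*\beta)(y)$ is bounded above, and bounded below by some $\lambda>0$, on the support of $p$. So $K$ is compact. Subtracting $\lambda$ from the kernel and applying Schur's test shows that its norm on mean-zero functions is at most $1-\lambda$.

Choose an orthonormal eigenbasis $\psi_0=1,\psi_1,\dots$ of $K^*K$, and let $\psi_1,\dots,\psi_L$ be the nonconstant elements with singular value above $\delta$. Products of basis elements, one for each coordinate, are singular functions of $K^{\otimes m}$. Write $\eta-\E Y=\eta'+\eta''$, where $\eta'$ collects the products with singular value above $\delta$. Then
\begin{equation}\label{eq:high}
\|(\eta''p_X)*\beta^{\otimes m}\|_1\le\|K^{\otimes m}\eta''\|_{L^2}\le\delta.
\end{equation}
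Each product in $\eta'$ has between $1$ and $q$ nonconstant factors, all among $\psi_1,\dots,\psi_L$, for some constant $q\ge2$. If $L=0$, then $\eta'=0$ and $V_0$ is the whole attack. Assume $L\ge1$.

\myparagraph{Division by $\hat p$} Take a smooth even real function $\chi$, compactly supported in $(-\omega_0,\omega_0)$ and equal to $1$ on $[-B,B]$. For $1\le a\le L$, define $w_a$ by
\[
\hat w_a=\chi\cdot\widehat{\psi_ap}\,/\,\hat p.
\]
This is smooth and compactly supported. Thus $w_a$ is a real Schwartz function, $\int w_a=0$, and $(\psi_ap)*\beta=w_a*p*\beta$. Put $n=mL$. For $\iota=(i,a)\in[m]\times[L]$, let $D_\iota$ be the signed measure with density $w_a$ on the $i$-th coordinate axis. The coefficients of $\eta'$ give tensors $T_j\in(\R^n)^{\otimes j}$ with $\|T_j\|\le1$ such that
\begin{equation}\label{eq:low}
(\eta'p_X)*\beta^{\otimes m}=\sum_{j=1}^qT_j(D)*(p*\beta)^{\otimes m},\qquad T_j(D):=\sum_{\iota_1,\dots,\iota_j}(T_j)_{\iota_1\dots\iota_j}\,D_{\iota_1}*\dots*D_{\iota_j}.
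\end{equation}

\myparagraph{Random jump intensities} Take $\nu$ and $(\lambda_\iota)$ from Lemma~\ref{lem:box}. For $t$ in the box, the measure $\Lambda_t=\sum_\iota(\lambda_\iota|D_\iota|+t_\iota D_\iota)$ is nonnegative, and its mass $b$ does not depend on $t$. Let $\Pi_t=e^{-b}\sum_{l\ge0}\Lambda_t^{*l}/l!$ be the corresponding compound Poisson law. Then $\partial\Pi_t/\partial t_\iota=D_\iota*\Pi_t$. For $\Pi=\int\Pi_t\,\nu(t)\,dt$, integration by parts gives
\[
\|T_j(D)*\Pi\|_1=\Big\|\int\Pi_t\;T_j(\partial)\nu(t)\,dt\Big\|_1\le\|T_j(\partial)\nu\|_1=o(1).
\]
The second moment of $\Pi_t$ is
\[
\int\|y\|^2\,d\Lambda_t+\Big\|\int y\,d\Lambda_t\Big\|^2=O\Big(\sum_\iota(\lambda_\iota+\lambda_\iota^2)\Big)=o(m).
\]

Play $V_0+V_1$, with $V_1\sim\Pi$ independent of $V_0$. By \eqref{eq:high} and \eqref{eq:low}, its law $s$ satisfies $\|\mu*s\|_1\le\delta+o(1)$. By the law of large numbers, $\|V_0+V_1\|^2/m\to\pi^2/B^2+\kappa$ in probability, uniformly in the labeling. Apply \eqref{eq:reduction}, and then let $B\uparrow\omega_0$ and $\kappa\downarrow0$.
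\end{proof}

\section{Conclusion, Related Work and Future Directions}\label{sec:conclusion}
We have shown that every classifier of Gaussian data has a universal perturbation of vanishing relative size, and we have found the optimal exponent of that size. For i.i.d.\ bounded features, we have given a necessary and sufficient condition for the same phenomenon.

Universal perturbations were introduced in \cite{uap}. The closest theory is \cite{geometric}, which proves their existence when boundary normals lie in a low-dimensional subspace, or when the boundary is positively curved along a shared subspace. The papers \cite{vardi,frei} obtain them for two-layer networks trained on structured data, and \cite{englert} studies the related problem of reprogramming random two-layer networks. Shifting along the difference of the class means was proposed as a model-agnostic attack in \cite{tramer}, and it corresponds to the degree one part of our construction. The inevitability theorems of \cite{fawzi,gilmer,mahloujifar,shafahi} concern input-dependent attacks. The game with an input-agnostic player, and the principle of fitting its smoothing distribution to the task, come from \cite{pal}.

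Several of our tools have earlier sources. Decompositions of Gaussian polynomials into pieces with small flattenings are due to Kane \cite{kane} and De and Servedio \cite{de}. Their decompositions have stronger conclusions, and their size bounds grow much faster with the degree. Lemma~\ref{lem:split} makes only one factor of each term regular, and its nearly constant exponent $\Gamma_q=q^{o(1)}$ is what yields the optimal power of $\log m$. Iterating the noncommutative Khintchine inequality goes back to Haagerup and Pisier \cite{haagerup}. Dividing by a nonvanishing Fourier transform is the mechanism of Wiener's Tauberian theorem \cite{wiener}, and zeros of characteristic functions play a role like the one in Lemma~\ref{lem:periodic} in the theory of dithering \cite{schuchman}.

Three questions remain. The bounds in Theorem~\ref{th:gauss} differ by a factor $\exp(O(\sqrt{\log\log m}))$, and those in Theorem~\ref{th:product} by a factor depending on $\delta$. We also do not know which condition should replace the zeros of $\hat p$ when the features are dependent.

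\section*{Broader Impact}
These results limit what can be promised about robustness to input-agnostic attacks. They are asymptotic and concern idealized data. We have not optimized the constants, and we make no claim that the attack is practical at the dimensions of current datasets.

\appendix
\section{Proof of Lemma~\ref{lem:basic}}
(a) Condition on $V'$, apply the definition to $h(\cdot+V')$, and use Jensen's inequality.

(b) Let $\mathrm{He}_l$ be the Hermite tensor of order $l$. Gaussian integration by parts gives
\[
\langle T,D^lF(v)\rangle=\sigma^{-l}\,\E\big[h(v+\sigma Z)\,\langle T,\mathrm{He}_l(Z)\rangle\big].
\]
Since $\E\langle T,\mathrm{He}_l(Z)\rangle^2=l!\,\|\mathrm{Sym}\,T\|^2\le l!\,\|T\|^2$, the claim follows from Cauchy--Schwarz.

(c) Write $A=\sum_iQ_i\otimes e_i$, where $(e_i)$ is the standard basis of $H^{\otimes l}$ and $Q_i\in E$. With $F$ as in (b), put $F_i=\langle e_i,D^lF\rangle$. Then
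\[
|\E A(\partial)h(V+\sigma Z)|=\Big|\sum_i\E\,Q_i(\partial)F_i(V)\Big|\le\alpha\sum_i\|Q_i\|\,(\E F_i(V)^2)^{1/2}\le\alpha\|A\|\,(\E\|D^lF(V)\|^2)^{1/2}.
\]
Now apply (b). \qed

\section{Proof of Lemma~\ref{lem:step}}
The formula for $\E\|V\|^2$ follows from independence, since the cross term is odd in $G$. Let $Q=U[u]$ and $v=V-\sigma Z_1$, which does not depend on $Z_1$. Fix a test function $h$ with $\E h(V)^2\le1$, and let $F(x)=\E h(x+\sigma Z_1)$. We must bound $\E\langle Q,D^kF(v)\rangle$. By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:derivs}
\E F(v)^2\le1,\qquad(\E\|D^lF(v)\|^2)^{1/2}\le\sqrt{q!}\,\sigma^{-q}\quad(l\le q).
\end{equation}

\myparagraph{Integration by parts} Integrating by parts in $G$ gives
\[
S^{-1}\E[\langle u,G\rangle F(v)]=\E\,Q[\nabla F(v),Z_2,\dots,Z_k].
\]
The left side is at most $S^{-1}$ in absolute value. This proves the case $k=1$, so let $k\ge2$.

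For $\emptyset\ne B\subseteq\{2,\dots,k\}$, let $W_B\colon H^{\otimes B}\to H$ be obtained from $SU$ by contracting mode $0$ with $G$ and each mode $i\in\{2,\dots,k\}\setminus B$ with $Z_i$. The mixed derivative of $v$, taken once in each $Z_i$ with $i\in B$, is
\[
L_B=W_B+\sigma I\quad\text{if }|B|=1,\qquad L_B=W_B\quad\text{otherwise}.
\]
Integrate by parts once in each of $Z_2,\dots,Z_k$ and apply the chain rule. This gives
\begin{equation}\label{eq:parts}
S^{-1}\E[\langle u,G\rangle F(v)]=\sum_{\mathcal P}\E\Big\langle D^{1+|\mathcal P|}F(v),\ \Big(I\otimes\bigotimes_{B\in\mathcal P}L_B\Big)Q\Big\rangle,
\end{equation}
where $\mathcal P$ ranges over the partitions of $\{2,\dots,k\}$. If every $W_B$ in this sum is replaced by zero, only the partition into singletons remains, and it contributes $\sigma^{k-1}\E\langle Q,D^kF(v)\rangle$. We now bound the error of this replacement.

\myparagraph{The matrices $W_B$ are small} Write $\|\cdot\|_{(p)}$ for the Schatten $p$-norm. The noncommutative Khintchine inequality \cite{lust,pisier} states that, for $p\ge2$, matrices $A_i$ and independent standard Gaussians $g_i$,
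\[
\Big(\E\Big\|\sum_ig_iA_i\Big\|_{(p)}^p\Big)^{1/p}\le C_0\sqrt p\,\max\Big\{\big\|[A_1\ A_2\ \cdots]\big\|_{(p)},\ \big\|[A_1^\top\ A_2^\top\ \cdots]\big\|_{(p)}\Big\},
\]
with $C_0\ge1$ an absolute constant. In other words, a mode contracted with a Gaussian vector may be moved to the columns or to the rows. Apply this conditionally to each of the at most $k$ Gaussian vectors in $W_B$, bounding each maximum by a sum. The resulting flattenings of $U$ all have mode $1$ on one side and $B$ on the other. Up to transposition, each is therefore some $U_J$ with $\emptyset\ne J\subsetneq[k]$.

Take $p=\sigma^{-3}\ge2q$. The hypotheses give $\|U_J\|_{(p)}^p\le\theta^{p-2}\|U\|^2\le(e\theta)^p$. Hence $\Delta=\max_B\|W_B\|_\op$ satisfies
\[
(\E\Delta^p)^{1/p}\le2^k(2C_0\sqrt p)^k\,eS\theta\le\sigma^{-2q}S\theta=\sigma^{8q},
\]
provided $\sigma_0$ is small enough.

\myparagraph{The error} Replacing the $W_B$ by zero changes each operator $\bigotimes_BL_B$ by at most $k\Delta(1+\Delta)^{k-1}$ in spectral norm. By H\"older's inequality, this quantity has $L^2$ norm at most $k2^k\sigma^{8q}$. There are at most $k^{k-1}$ partitions. By Cauchy--Schwarz, \eqref{eq:derivs} and \eqref{eq:params}, the total error in \eqref{eq:parts} is at most
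\[
k^k\,2^k\sqrt{q!}\,\sigma^{-q}\,\sigma^{8q}\le\sigma^{5q}.
\]
Therefore $|\E\langle Q,D^kF(v)\rangle|\le\sigma^{1-k}(S^{-1}+\sigma^{5q})\le\sigma^{4q}$. \qed

\section{Proof of Lemma~\ref{lem:split}}
\myparagraph{Thresholds} Let $b=\lceil\sqrt{\log q}\rceil$, and for $1\le k\le q$ put
\[
g(k)=b\,3^b(q/k)^{1/b},\qquad\tau_k=\zeta^{g(k)},\qquad\Gamma_q=g(1)\le\exp(C\sqrt{\log q}).
\]
Then $\tau_1\le\dots\le\tau_q\le\zeta$. We claim that
\begin{equation}\label{eq:alt}
\text{for all }1\le a<k\le q:\qquad\tau_a\le\zeta\tau_k^2\quad\text{or}\quad\tau_{k-a}\le\zeta\tau_k.
\end{equation}
If $a\le3^{-b}k$, then $g(a)\ge3g(k)\ge2g(k)+1$. Otherwise,
\[
g(k-a)\ge g(k)(1-3^{-b})^{-1/b}\ge g(k)(1+3^{-b}/b)\ge g(k)+1.
\]

\myparagraph{The decomposition} Start with $R=T$. Process each nonempty $J\subseteq[j]$ once, in order of nondecreasing size. Let $E_J$ be spanned by the left singular vectors of $R_J$ with singular value above $\tau_{|J|}$, and let $P_J$ be the orthogonal projection onto $E_J$. Obtain $T^J$ by applying $P_J$ to the modes $J$ of $R$, and replace $R$ by $R-T^J$.

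Each step is an orthogonal projection, so $\|R\|\le1$ throughout. Hence $\|T^J\|\le1$ and $\dim E_J\le\tau_{|J|}^{-2}\le\zeta^{-2\Gamma_q}$. The last step has $J=[j]$ and leaves $\|R\|\le\tau_j\le\zeta$.

\myparagraph{Later steps preserve earlier bounds} We prove by induction on the steps that
\begin{equation}\label{eq:inv}
\|R_I\|_\op\le2\tau_{|I|}\quad\text{for every processed set }I.
\end{equation}
Put $k=|I|$. Just after $I$ is processed, $\|R_I\|_\op\le\tau_k$. There are fewer than $2^q$ steps and $\zeta\le2^{-q-2}$. It thus suffices to show that a later step $J$ increases $\|R_I\|_\op$ by at most $4\zeta\tau_k$.

If $I\cap J=\emptyset$, the step multiplies $R_I$ on the right by a projection. If $I\subset J$, the step decreases $R_JR_J^\top$ in the positive semidefinite order, and hence also decreases its partial trace $R_IR_I^\top$. In both cases the norm does not increase.

In the remaining case, the sets $I\cap J$, $J\setminus I$ and $I\setminus J$ are all nonempty, because $|J|\ge|I|$. They are smaller than $J$, so \eqref{eq:inv} applies to them. Use multi-indices $w,x,y$ for these three sets, in this order, and $z$ for the remaining modes, if any. Let $M$ be the pseudoinverse of $P_JR_J$. Then $\|M\|_\op\le1/\tau_{|J|}$ and $P_JR_J=R_JMR_J$, that is,
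\[
T^J_{wxyz}=\sum_{w',x',y',z'}R_{wxy'z'}\;M_{y'z',\,w'x'}\;R_{w'x'yz}.
\]
We regard $T^J$ as a linear map from the indices $(w,y)$ to $(x,z)$, and factor it in two ways. Each factor acts as the identity on the indices that are not mentioned.
\begin{itemize}[leftmargin=*]
\item Map $w\to(x,y',z')$ by the first copy of $R$, then $(y',z')\to(w',x')$ by $M^\top$, and then $(w',x',y)\to z$ by the second copy of $R$. The last map has norm at most $\|R\|\le1$.
\item Map $y\to(w',x',z)$ by the second copy of $R$, then $(w',x')\to(y',z')$ by $M$, and then $(w,y',z')\to x$ by the first copy of $R$.
\end{itemize}
With $a=|I\cap J|$, these factorizations and the monotonicity of the thresholds give
\[
\|(T^J)_I\|_\op\le\min\Big\{\frac{\|R_{I\cap J}\|_\op}{\tau_{|J|}},\ \frac{\|R_{I\setminus J}\|_\op\|R_{J\setminus I}\|_\op}{\tau_{|J|}}\Big\}\le\min\Big\{\frac{2\tau_a}{\tau_k},\ 4\tau_{k-a}\Big\}.
\]
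By \eqref{eq:alt}, this is at most $4\zeta\tau_k$. This proves \eqref{eq:inv}.

\myparagraph{Regularity} Now let $k=|J|$, let $R$ be the residual just before step $J$, and let $U$ be an orthonormal basis of $E_J$, with $N\le\tau_k^{-2}$ elements. Then $P_J\preceq\tau_k^{-2}R_JR_J^\top$. For $\emptyset\ne I\subsetneq J$, taking the partial trace over $J\setminus I$ gives $U_IU_I^\top\preceq\tau_k^{-2}R_IR_I^\top$. With $a=k-|I|$, it follows from \eqref{eq:inv} that
\[
\|U_I\|_\op\le2\tau_{k-a}/\tau_k.
\]
The matrix $U_I$ is also a row of $N$ blocks, each the transpose of a block of $U_{J\setminus I}$. Applying the last bound to $J\setminus I$, we obtain
\[
\|U_I\|_\op\le\sqrt N\,\|U_{J\setminus I}\|_\op\le2\tau_a/\tau_k^2.
\]
By \eqref{eq:alt}, one of these two bounds is at most $2\zeta$. \qed

\section{Proof of Lemma~\ref{lem:hide}}
Apply Lemma~\ref{lem:split} with $\zeta=\sigma^{16q}$ to each $T_j$. This produces at most $2^{q+1}$ subspaces in total. For each $k\le q$, concatenate the bases of all subspaces with $|J|=k$ into one family $U^{(k)}$. By the triangle inequality, its regularity parameter is at most $2^{q+2}\zeta\le\sigma^{15q}=\theta$. Moreover,
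\[
\|U^{(k)}\|^2\le2^{q+1}\sigma^{-32q\Gamma_q}.
\]
Since $\Gamma_q=O(q)$ and $q\le1/\sigma$, we have $\|U^{(k)}\|^2/\theta^2\le\exp(O(\sigma^{-2}\log(1/\sigma)))\le\exp(\sigma^{-3})$ for small $\sigma_0$. So Lemma~\ref{lem:step} applies. Let $V_1,\dots,V_q$ be the resulting vectors, drawn independently, and put $V=V_1+\dots+V_q+\sigma Z$. This vector is centered and has the stated polynomial form.

Every unit tensor in one of the subspaces $E_J$ equals $U^{(|J|)}[u]$ for a unit vector $u$. Lemmas~\ref{lem:basic} and~\ref{lem:step} therefore give
\[
\|T_j\|_V\le\|R\|_V+\sum_J\|T^J\|_V\le(\zeta+2^q\sigma^{4q})\sqrt{q!}\,\sigma^{-q}\le2\sigma^{2q}\le\sigma.
\]
Finally,
\[
\E\|V\|^2\le\Big(1+\frac{q(q+1)}2\Big)\sigma^2n+q\,2^{q+1}\sigma^{-10q-32q\Gamma_q},
\]
which implies the claimed bound for a suitable $C_1$. \qed

\section{Proof of Lemma~\ref{lem:periodic}}
One of the functions $\psi(x)=\cos\omega x$ and $\psi(x)=\sin\omega x$ has $\E\psi(X_1)^2\ge1/2$. For this choice, $|\E\psi(X_1+a)|\le|\hat p(\omega)|\le1/m$ for every shift $a$. Define
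\[
g(x)=\frac1{\sqrt m}\sum_{i=1}^m\psi(x_i),\qquad f=\mathrm{sgn}\,g,\qquad Y=f(X),
\]
with $\mathrm{sgn}\,0=1$. By the Berry--Esseen theorem, $g(X)$ is within Kolmogorov distance $O(m^{-1/2})$ of a centered normal variable with variance in $[1/3,1]$, uniformly in $p$ and $\omega$. Hence $\phi_0=1/2+o(1)$ and $\Pr[|g(X)|\le t]\le2t+o(1)$.

The difference $g(X+v)-g(X)$ has mean at most $2/\sqrt m$ in absolute value. Its summands are independent and $\psi$ is $\omega$-Lipschitz, so its variance is at most $\omega^2\|v\|^2/m$. Put $t=(1/2-\delta)/4$ and $c_\delta=t^{3/2}$. For $\|v\|\le c_\delta\sqrt m/\omega$, Markov's inequality gives
\[
\Pr[f(X+v)\ne Y]\le\Pr[|g(X)|\le t]+\frac{t^3+4/m}{t^2}\le3t+o(1).
\]
Thus $\phi_f(v)\ge1/2+\delta+t-o(1)$, which exceeds $\phi_0+\delta$ for large $m$. \qed

\section{Proof of Lemma~\ref{lem:box}}
Apply Lemma~\ref{lem:hide} with $\sigma=(\log n)^{-2q}$, obtaining $V=V'+\sigma Z$ with density $\nu_0$. Then $\E\|V\|^2=O(\sigma^2n)$. Put $\lambda_\iota=2(\log n)^q(\E V_\iota^2)^{1/2}\ge\sigma$. We have $\sum_\iota\lambda_\iota^2=o(n)$, and hence $\sum_\iota\lambda_\iota=o(n)$ by Cauchy--Schwarz.

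A polynomial $P$ of degree at most $q$ in Gaussian variables satisfies $\Pr[|P|\ge t(\E P^2)^{1/2}]\le\exp(-c_qt^{2/q})$ for $t\ge2$ and $P\ne0$ \cite[Theorem 6.7]{janson}. So the set $A$ of points $t$ with $|t_\iota|\ge\lambda_\iota/2$ for some $\iota$ has $\nu_0(A)\le n\exp(-c_q\log^2n)$. For a multi-index $\alpha$ with $|\alpha|\le q$, differentiating the Gaussian component gives
\begin{equation}\label{eq:bad}
\int_A|\partial^\alpha\nu_0|\le\sigma^{-|\alpha|}\,\E\big[|\mathrm{He}_\alpha(Z)|\,\mathbf 1[V\in A]\big]\le\sigma^{-q}\sqrt{q!}\,\nu_0(A)^{1/2}.
\end{equation}
This is smaller than every negative power of $n$.

Fix a smooth $\chi_0\colon\R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Let $\chi(t)=\prod_\iota\chi_0(t_\iota/\lambda_\iota)$ and $\nu=\chi\nu_0/\int\chi\nu_0$. The normalizing constant is $1-o(1)$. By the Leibniz rule, $T_j(\partial)(\chi\nu_0)$ equals $\chi\,T_j(\partial)\nu_0$ plus $n^{O(1)}$ terms containing a derivative of $\chi$. Each such derivative is supported in $A$ and is bounded by $n^{O(1)}$. By \eqref{eq:l1} and \eqref{eq:bad}, we conclude that $\|T_j(\partial)\nu\|_1\le(1+o(1))\sigma+o(1)=o(1)$. \qed

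\end{document}
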